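# Exact Limits of Leader Tracking for Networked Strict-Feedback Systems With Constant State-Triggering Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of unknown strict-feedback agents with unit control coefficients, in which every state, and the leader's output, is reported only when it has moved by a constant threshold. Controllers are deterministic, the leader is bounded with bounded speed, and every agent is reachable from the leader. Two questions are settled. First, for a class of nonlinearities defined by growth at infinity, one controller works globally for the whole class if and only if the class omits at least one nonlinearity. Without growth information, every controller suffers finite escape on some smooth time-invariant plant, however small the thresholds. Second, consider plants under a common growth bound, time-varying disturbances included, and leaders whose amplitude bound is at least the leader's threshold. The infimal worst-case steady-state peak error of an agent equals the leader's threshold plus the agent's own output threshold. The infimal root-mean-square error equals the leader's threshold alone, and with ν broadcasts per unit time the optimal excess is of exact order 1/ν as ν → ∞. The two infima do not depend on the graph, the order of the agents or the remaining thresholds. One family of distributed, Zeno-free controllers gives all the upper bounds. The size of the inputs and the event rates of the internal sensors are not constrained, and may be very large.

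## I. Introduction

In a networked control system, each report from a sensor costs bandwidth and energy. A simple way to economize is to report a signal only when it has moved by a fixed threshold [2]. When this rule is applied to every state of every agent, the controllers are blind between events, while the unknown dynamics continue to act.

Triggered broadcasting has been studied for integrator networks [3] and for nonlinear agents with parametric uncertainty [4]. Sun, Huang and Song [1] posed the problem considered here. Their agents have unknown mismatched nonlinearities, and each agent sees only triggered versions of its own states and of its neighbors' outputs. For balanced graphs, they obtain semi-global boundedness and a mean-square error bound that increases with all the thresholds. Global boundedness is obtained in [5] for a decentralized problem under global Lipschitz conditions.

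More recently, Gkesoulis, Psillakis, Karras and Bechlioulis [6] treated all leader-rooted digraphs with constant broadcast thresholds and prescribed transients. Their agents are single integrators that know their own states continuously, and their error bound depends on the graph and on all transmitters' thresholds. Schaa and Berger [7] control unknown first-order systems with a triggered input and a continuously measured output.

Two classical results lie on either side of the problem. With exact state measurements, funnel and prescribed performance controllers need no growth bound on the nonlinearities [8], [9]. With a known model, strict-feedback systems can be made globally robust to bounded measurement errors [10]. These results leave two questions open. How much must be known about the plant when all states are triggered? Which thresholds limit the accuracy, and by how much? Questions of the first kind have been studied for discrete-time and periodically sampled systems [11]–[13], where the state does not choose the sampling times.

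This work answers both questions for the model of [1], for deterministic controllers with no input constraints. To our knowledge, the following contributions are new.

- **i)** Every controller suffers finite escape on some smooth time-invariant plant (Theorem 1). On the other hand, every proper growth class admits a global distributed controller, for arbitrary positive thresholds (Theorems 2 and 3).
- **ii)** Over plants with a common growth bound, disturbances included, the infimal worst-case peak error of agent $i$ is $\Delta_0+\Delta_{i,1}$ and the infimal root-mean-square (RMS) error is $\Delta_0$ (Theorem 4). Here $\Delta_0$ is the leader's threshold, assumed not to exceed the leader's amplitude bound, and $\Delta_{i,1}$ is the agent's output threshold. Thus threshold errors need not accumulate along the graph.
- **iii)** In the same setting, the optimal RMS error with at most $\nu$ broadcasts per follower per unit time is $\Delta_0+\Theta(1/\nu)$.

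The design borrows three ideas: switching to a stronger controller when a test fails [14], linearizing a quantizer by dither [15], [16], and carrying information in event times [17], [18]. The proof of Theorem 1 builds a bad plant along the observed trajectory, in the spirit of [11], [12].

Section II formulates the problem and Section III gives the impossibility result. Section IV presents and analyzes the controller. Section V derives the exact limits. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries and Problem Formulation

### A. Graph Notation

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The weight $a_{ij}\ge0$ is positive exactly when follower $i$ receives from node $j\neq i$. Put
$$w_{ij}=\frac{a_{ij}}{\sum_{l=0}^N a_{il}},\qquad W=[w_{ij}]_{i,j=1}^N,\qquad w_0=[w_{10},\dots,w_{N0}]^T .$$
The denominators are positive under Assumption 1 below. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $(c)_+=\max\{c,0\}$.

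### B. Problem Formulation

Follower $i$ is described by
$$\dot x_{i,k}=x_{i,k+1}+f_{i,k}(t,x_{i,1},\dots,x_{i,k}),\quad k=1,\dots,n,\tag{1}$$
with input $u_i=x_{i,n+1}$ and output $y_i=x_{i,1}$. The unknown nonlinearity $f_i=(f_{i,1},\dots,f_{i,n})$ is always *admissible*. This means that it is measurable in $t$, locally Lipschitz in the state uniformly in $t$, and has a finite *growth function*
$$M_{f_i}(R)=\sup\{|f_{i,k}(t,x_1,\dots,x_k)|:\ t\ge0,\ k\le n,\ \|x\|_\infty\le R\}.$$
The smooth time-invariant nonlinearities of [1] are admissible.

Each state $x_{i,k}$, $k\le n$, has a sensor with threshold $\Delta_{i,k}>0$. The leader's output $y_0$ has one with threshold $\Delta_0>0$. We set $\Delta_{i,n+1}=0$ and $\bar\Delta=\max_i\Delta_{i,1}$.

A sensor for a signal $x$ with threshold $\Delta$ holds a right-continuous value $\bar x$. It is reset to $x(t)$ at $t=0$ and whenever $|x(t)-\bar x(t^-)|$ reaches $\Delta$. These instants are its *events*. This is the rule of [1], with the non-strict inequality used in [6]. Consequently,
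$$|x-\bar x|<\Delta,\qquad \bar x\in x(0)+\Delta\mathbb Z,\qquad \bar x=x\ \text{ at events}.\tag{2}$$

The *record* is the history of all sensor values. A *controller* is any deterministic rule that, at each event time $s$, uses the record up to $s$ to prescribe locally bounded measurable inputs on an interval $[s,s')$, with $s<s'\le\infty$. The prescription is followed until the next event. If none occurs before $s'$, the run ends there. This definition allows clocks, internal dynamics and unlimited memory.

Solving from event to event gives a unique maximal run on an interval $[0,T^*)$, with finitely many events on each compact subinterval. A controller is *distributed* if $u_i$ uses only $\bar x_{i,1},\dots,\bar x_{i,n}$ and the signals $\bar y_j$ with $a_{ij}>0$.

When $T^*=\infty$, the peak error, RMS error and broadcast rate of follower $i$ are
$$P_i=\limsup_{t\to\infty}|y_i-y_0|,\qquad J_i=\limsup_{T\to\infty}\Big(\frac1T\int_0^T|y_i-y_0|^2dt\Big)^{1/2},$$
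$$\nu_i=\limsup_{T\to\infty}\frac{\#\{\text{events of }\bar y_i\text{ in }[0,T]\}}{T}.$$

Our objectives are to determine:

- the classes of plants that one controller can keep bounded from every initial state;
- the least worst-case values of $P_i$ and $J_i$;
- the broadcast rate needed to approach the least value of $J_i$.

The positive results use the following assumptions.

**Assumption 1.** Every follower is reachable from the leader by a directed path.

**Assumption 2.** The leader's output is Lipschitz, with $|y_0|\le Y$ and $|\dot y_0|\le Y_0$. The constants need not be known.

**Assumption 3.** A nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ is known such that $\liminf_{R\to\infty}M_{f_i}(R)/\psi(R)<\infty$ for every $i$.

Define the integers
$$K_m=2^m\big\lceil\psi((m+1)^2)\big\rceil,\qquad m\ge1.\tag{3}$$

**Lemma 1.** Under Assumption 1, the vector $\pi=(I-W)^{-1}\mathbf 1$ is well defined. If $E\in\mathbb R^N$ satisfies $E\le WE+\alpha w_0+\beta\mathbf 1$, then $E_i\le\alpha+\beta\pi_i$.

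**Proof.** By Assumption 1, all row sums of $W^N$ are less than one. Hence $(I-W)^{-1}=\sum_{l\ge0}W^l\ge0$. It remains to use $(I-W)\mathbf 1=w_0$. ∎

**Lemma 2.** Let $M\ge0$ be nondecreasing, with $\liminf_{R\to\infty}M(R)/\psi(R)<\infty$. For all $b,\epsilon>0$, there is an $m\ge1$ with $b+M(bm)\le\epsilon K_m$.

**Proof.** For some $c$, there are arbitrarily large $R$ with $M(R)\le c\psi(R)$. Take such an $R$ with $m=\lfloor\sqrt R\rfloor\ge b$. Then $M(bm)\le M(R)\le c\psi((m+1)^2)$, so $b+M(bm)\le(b+c)2^{-m}K_m$. Now take $R$ large. ∎

**Remark 1.** Assumption 1 is weaker than the graph condition of [1]. Assumption 3 restricts the plant only along an unknown sequence of radii, and only up to an unknown factor. For instance, let $\psi(R)$ be a tower of exponentials of height $\lceil R\rceil$. This single choice covers all nonlinearities bounded by polynomials or by finitely iterated exponentials, with unknown degrees and coefficients.

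## III. Control Without Growth Information

We first show that Assumption 3 cannot simply be dropped.

**Theorem 1.** Fix any controller, distributed or not, any thresholds and initial states, a leader satisfying Assumption 2, a follower $i$, and the nonlinearities of the other followers. For every $T>0$ there is a function $g\in C^\infty(\mathbb R)$ such that, with
$$f_{i,1}=g(x_{i,1}),\qquad f_{i,2}=\dots=f_{i,n}=0,$$
the run has $T^*\le T$ and $y_i(t)\to+\infty$ as $t\uparrow T^*$.

**Proof.** See Appendix A.

**Remark 2.** An event time reveals how long the output took to cross a cell. It does not reveal the drift at the far end of that cell. With continuous measurements there is no such obstruction [8], [9]. Theorem 1 does not contradict [1], where the tuning may depend on the plant. It shows that some such dependence is unavoidable, even for one fixed initial state.

## IV. Distributed Control Using Triggered States

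### A. Controller Design

All followers use the same parameter $h\in(0,1/4]$. Write $\langle\zeta\rangle(t)=h^{-1}\int_{t-h}^t\zeta$, with signals set to zero at negative times. Follower $i$ forms the reference
$$r_i(t)=\sum_{j=0}^N w_{ij}\langle\bar y_j\rangle(t).\tag{4}$$

We now drop the agent index, except on $r_i$, and put
$$\Delta=\Delta_1,\quad \eta=h\Delta,\quad \Lambda=y(0)+\Delta\mathbb Z,\quad H_m=\frac h{K_m},\quad \beta_{k+1}=\frac{h\Delta_k}{48}.$$

The controller has one *layer* for each state. Layer $k$ sends *commands* $(v,\ell)$ to layer $k+1$, asking it to keep $x_{k+1}$ near $v$ for $\ell$ time units. The value currently commanded by layer $k$ is denoted by $v_{k+1}(t)$, and the input is
$$u=v_{n+1}.\tag{5}$$

Each layer works in *rounds*. In a round it plans an affine path for its own state and commands the slope of that path for the duration of the round. Each layer has its own *index* $m$, which starts at $1$ and increases by one at each of that layer's *alarms*.

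Alarms are tested after the start of a round, up to and including its end. An alarm ends the round and withdraws its command. Withdrawing a command also ends the current rounds of all subsequent layers and withdraws their commands, but does not change their indices. At any instant, alarms are registered first, and the idle layers then restart in the order $1,\dots,n$.

**Layers $k=2,\dots,n$.** Let a round start at time $s$. Let $v$ be the value of the command received and $\ell$ its remaining duration. Set
$$\tau^*=\frac{\beta_k}{K_m(1+|v-\bar x_k(s)|)},\qquad \tau=\frac{\ell}{\lceil \ell/\tau^*\rceil}.\tag{6}$$
The round has duration $\tau$, and its path $p_k$ runs from $\bar x_k(s)$ to $v$. An alarm is raised as soon as
$$|\bar x_k(t)-p_k(t)|\ge4\Delta_k.\tag{7}$$
Since $\tau\le\ell$, a round is cut short only by an alarm or a withdrawal.

**Layer 1.** This layer keeps an estimate $\hat y$ with $\dot{\hat y}=v_2$. The estimate is reset to $\bar y$ at each output event, and is projected onto $[\bar y-\Delta,\bar y+\Delta]$ at the start of each round. By (2), the projection cannot increase the estimation error. Hence
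$$|y(t)-\hat y(t)|\le\int_{t_e}^t|\dot y-v_2|,\tag{8}$$
where $t_e\le t$ is the latest output event.

The rounds of layer 1 are grouped into *frames*, the first of which starts at $t=0$. At the start $s$ of a frame, sample $r=r_i(s)$ and write $r=z+\theta\Delta$ with $z\in\Lambda$ and $\theta\in[0,1)$. Let $r^\circ$ be the point of $[z+\eta,z+\Delta-\eta]$ nearest to $r$, and set
$$\tau=\frac{h^2H_m\Delta}{\Delta+|\bar y(s)-r|}.\tag{9}$$
Note that $6\tau<H_m$. The frame consists of six rounds, of total duration $H_m$:

| Round | Target | Duration |
|---|---|---|
| 1 | $z-\eta$ | $\tau$ |
| 2 | $r^\circ$ | $\tau$ |
| 3 | $r^\circ$ | $\tau+(1-\theta)(H_m-6\tau)$ |
| 4 | $z+\Delta+\eta$ | $\tau$ |
| 5 | $r^\circ$ | $\tau$ |
| 6 | $r^\circ$ | $\tau+\theta(H_m-6\tau)$ |

In each round, the path $p$ runs from the projected estimate $\hat y$ to the target. An alarm is raised as soon as
$$|p(t)-\bar y(t)|\ge\Delta+\eta/2,\tag{10}$$
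or
$$\text{an output event occurs at } t\ \text{ and }\ |p(t)-\bar y(t)|\ge\eta/2.\tag{11}$$

A frame without an alarm is called *clean*, and the next frame follows it at once. An alarm aborts the frame and is followed by a *probe*. A probe samples $r$, computes $\tau$ from (9) with the new index, and commands $(3\Delta/\tau,\tau)$. At the next output event it withdraws this command, and a new frame starts. If no such event occurs within time $\tau$, the probe raises an alarm and another probe follows. Tests (10) and (11) are not applied during probes.

Every round and probe has positive length, so these rules define a distributed controller. Each compact subinterval of $[0,T^*)$ contains finitely many rounds and probes.

**Remark 3.** The output rests near $r$ and makes two brief excursions per frame, to the lattice points on either side of $r$. The events so produced recalibrate $\hat y$. They also make $\bar y$ a pulse-width modulated signal with mean close to $r$, which the neighbors recover through (4).

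### B. Closed-Loop Analysis

The next three lemmas hold for every admissible plant, without Assumption 3. This allows the layers to be analyzed one at a time.

**Lemma 3.** Let a round or probe of layer $k$ start at $s$ and last at least until $t$. If $|x_1|,\dots,|x_k|\le R$ on $[s,t]$, then
$$\int_s^t|\dot x_k-v_{k+1}|\le\big(M_f(R)+9\Delta_{k+1}\big)(t-s)+\frac{h\Delta_k}{48}.\tag{12}$$

**Proof.** See Appendix B.

**Lemma 4.** Layer 1 has the following properties.

- (a) If a round ends without an alarm, the next path starts at distance less than $\eta/2$ from that round's target. In particular, $|p-r|\le\Delta+3\eta/2$ in rounds 2–6, and $|p-r|\le3\eta/2$ in rounds 3 and 6.
- (b) Over any frame or probe of index $m$, $\ \int(|\bar y-r|-3\Delta)_+\le h^2\Delta H_m$.
- (c) In a clean frame, $\bar y=z$ from the end of round 2 until an event in round 4, and $\bar y=z+\Delta$ for the rest of the frame. Rounds 2–6 contain at most two output events.

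**Proof.** See Appendix C.

**Lemma 5.**

- (a) For all $t<T^*$, $\ |\langle\bar y\rangle(t)|\le\max_{[0,t]}|r_i|+4\Delta$.
- (b) Suppose that $T^*=\infty$ and layer 1 raises finitely many alarms. Then, for all large $t$, the value $\langle\bar y\rangle(t)$ is within $13h\Delta$ of the interval $r_i([t-2h,t])$.

**Proof.** See Appendix D.

Define
$$S=Y+4\bar\Delta\max_j\pi_j,$$
$$C_i=\pi_i(2Y_0+13\bar\Delta)+Y_0+M_{f_i}(S+5\Delta_{i,1})+9\Delta_{i,2}+4\Delta_{i,1}.$$

**Theorem 2.** Let Assumptions 1–3 hold, let the thresholds be arbitrary positive constants, and apply the controller of Section IV-A with any $h\in(0,1/4]$. Then, for every initial state:

- i) $T^*=\infty$, all states and inputs are bounded, and only finitely many alarms occur.
- ii) Every sensor has a positive minimum inter-event time, and every input is piecewise constant with finitely many switches on bounded intervals.
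- iii) For every follower,
$$P_i\le\Delta_0+\Delta_{i,1}+C_ih,\qquad J_i\le\Delta_0+C_ih,\qquad \nu_i\le C_i'/h.\tag{13}$$

The constant $C_i'$ is independent of $h$. It depends only on $\psi$, $S$, the thresholds, a bound on $|y_i(0)|$, and any nondecreasing $M\ge M_{f_i}$ with $\liminf M/\psi<\infty$.

**Proof.** We treat stability, Zeno behavior and performance in turn. Fix $M$ as in the statement.

**1) Stability analysis.** All claims in this part concern $[0,T^*)$.

*Step 0.* Let $S_i(t)=\max_{[0,t]}|r_i|$. By (4) and Lemma 5(a),
$$S_i(t)\le\sum_{j\ge1}w_{ij}S_j(t)+w_{i0}Y+4\bar\Delta .$$
Lemma 1 gives $|r_i|\le S$. We may therefore consider one follower at a time. We prove the following claim by induction on $k$.

> $(\mathrm H_k)$ The states $x_1,\dots,x_k$ are bounded. Layer $k$ raises finitely many alarms and withdraws finitely many commands. Its commands have bounded values, and their durations are bounded away from zero.

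*Step 1.* Let $B=\max\{|y(0)|,S+\Delta\}$. Suppose a frame starts with $|\bar y|\le B'$, where $B'\ge B$. By Lemma 4(a), (10) and (2),
$$|p|\le B'+\Delta,\qquad |y|\le B'+4\Delta\tag{14}$$
throughout the frame. By continuity this includes its last instant.

If the frame is clean, it ends with $|\bar y|=|z+\Delta|\le S+\Delta$. Otherwise it ends with $|\bar y|\le B'+5\Delta$, and then $|y|,|\bar y|\le B'+6\Delta$ up to and including the start of the next frame. By induction,
$$|y|\le B+6\Delta m\quad\text{in every frame or probe of index } m.$$

Let $b=B+6\Delta+9\Delta_2$. By Lemma 2, choose $m^*$ with
$$b+M(bm^*)\le\Delta K_{m^*}/16.$$
This choice does not involve $h$. By (12), over any frame or probe of index $m^*$,
$$\int|\dot y-v_2|\le\frac{\eta}{16}+\frac{6\eta}{48}=\frac{3\eta}{16}.\tag{15}$$

We claim that no alarm occurs at index $m^*$. A probe of this index without an event would move $y$ by at least $3\Delta-3\eta/16>2\Delta$, contrary to (2).

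The first frame of index $m^*$ starts at an output event. Each later one follows a clean frame of the same index, which contains an event by Lemma 4(c). In either case, (8), (15) and $\dot p=v_2$ give $|y-p|\le3\eta/8<\eta/2$ throughout the frame. By (2), neither (10) nor (11) can then hold.

Thus the index never exceeds $m^*$. Hence $y$ and $p$ are bounded, and (9) is bounded away from zero. Commands are withdrawn only at alarms and at the ends of probes. This proves $(\mathrm H_1)$.

*Step $k$ $(k=2,\dots,n)$.* Assume $(\mathrm H_{k-1})$. Let the commands received satisfy $|v|\le V$ and have durations at least $\ell_0>0$, and let $Q$ of them be withdrawn.

After a round that reaches its planned end without an alarm, $|\bar x_k|\le V+4\Delta_k$. If a round starts with $|\bar x_k|\le B'$, where $B'\ge V$, then (7) and (2) give $|x_k|\le B'+5\Delta_k$ and $|\bar x_k|\le B'+6\Delta_k$, up to and including its end. Hence, in every round of index $m$,
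$$|x_k|\le\max\{|x_k(0)|,V+4\Delta_k\}+6\Delta_k(m+Q).$$
So there is a constant $b\ge9\Delta_{k+1}$ such that $|x_1|,\dots,|x_k|\le bm$ in every round of index $m$.

By Lemma 2, choose $m$ with $\beta_k(b+M(bm))\le\Delta_kK_m/2$. A round of this index has $\tau\le\beta_k/K_m$, so (2) and (12) give
$$|x_k-p_k|\le\Delta_k+\frac{\Delta_k}2+\frac{h\Delta_k}{48}<2\Delta_k .$$
Then (7) cannot hold, and the index never exceeds this $m$. Therefore $x_k$ is bounded, and $\tau^*\ge\tau_0$ for some $\tau_0>0$.

In (6), either $\tau=\ell$, or $\tau\ge\tau^*/2$ and $\ell-\tau\ge\tau$. So every round that does not directly follow an alarm of layer $k$ has $\tau\ge\min\{\ell_0,\tau_0/2\}$. The other rounds are finite in number and have $\tau>0$. The commanded slopes are therefore bounded, and at most $m+Q$ commands are withdrawn. This proves $(\mathrm H_k)$.

**2) Exclusion of Zeno behavior.** By $(\mathrm H_n)$, (5) and (1), all states, inputs and state derivatives are bounded. Consecutive events of a sensor are separated by at least its threshold divided by a bound on the derivative of its signal. By $(\mathrm H_1),\dots,(\mathrm H_n)$, only finitely many commands are issued in bounded time. If $T^*$ were finite, the run could thus be continued beyond it. This proves i) and ii).

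**3) Performance analysis.** Let $E_i=\limsup_{t\to\infty}|r_i-y_0|$, which is finite. Lemma 5(b) gives, for $j\ge1$,
$$\limsup_{t\to\infty}|\langle\bar y_j\rangle-y_0|\le E_j+(2Y_0+13\bar\Delta)h .$$
Also, $|\langle\bar y_0\rangle-y_0|\le\Delta_0+Y_0h$ for $t\ge h$. By (4) and Lemma 1,
$$E_i\le\Delta_0+\pi_i(2Y_0+13\bar\Delta)h.\tag{16}$$

Eventually all frames are clean, have the same length $H\le h/2$, and start with $|\bar y|\le S+\Delta$. By (14), they satisfy $|p|\le S+2\Delta$ and $|y|\le S+5\Delta$. Applying (8) and (12) over two consecutive frames gives
$$|y-p|\le\big(M_f(S+5\Delta)+9\Delta_2\big)h+\eta/4.\tag{17}$$

Let $r$ and $r^-$ be the samples of the current and previous frames. Both were taken in $[t-h,t]$, so both lie within $E_i+Y_0h+o(1)$ of $y_0(t)$. Let $\chi(t)$ equal $1$ in rounds 1, 2, 4 and 5, and $0$ otherwise. By Lemma 4(a), $p(t)$ is within $\Delta\chi(t)+3\eta/2$ of the segment joining $r^-$ and $r$. Together with (16) and (17), this yields
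$$|y(t)-y_0(t)|\le\Delta_0+(C_i-2\Delta)h+\Delta\chi(t)+o(1).\tag{18}$$
The bound on $P_i$ follows. By (9), the mean of $\chi$ over a frame is at most $4h^2$. So $\Delta\chi$ has asymptotic RMS value at most $2\Delta h$, and Minkowski's inequality gives the bound on $J_i$.

It remains to count broadcasts. In round 1, the path $p$ is monotone, and by (11) an event with value $z'\in\Lambda$ requires $|p-z'|<\eta/2$. Consecutive events have different values, so no value occurs twice in this round. Since $|p|\le S+2\Delta$, the round has at most $2S/\Delta+6$ events. Lemma 4(c) now gives
$$\nu_i\le(2S/\Delta+8)K_{m^*}/h .$$
This completes the proof. ∎

## V. Exact Limits of State-Triggered Control

### A. Solvability

Let $\mathcal U$ be either the set of all admissible nonlinearities or the set of all smooth time-invariant ones. Call $\mathcal F\subseteq\mathcal U$ a *growth class* if, together with any $f$, it contains every $\tilde f\in\mathcal U$ such that $M_{\tilde f}(R)\le M_f(R)$ for all large $R$.

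**Theorem 3.** Fix any positive thresholds and a graph satisfying Assumption 1. For a growth class $\mathcal F$, the following are equivalent.

- i) $\mathcal F\ne\mathcal U$.
- ii) For each $h\in(0,1/4]$, one distributed controller achieves the conclusions of Theorem 2 for all $f_1,\dots,f_N\in\mathcal F$, all initial states, and all leaders satisfying Assumption 2.
- iii) For some initial state and some leader satisfying Assumption 2, one controller, possibly centralized, has $T^*=\infty$ for all $f_1,\dots,f_N\in\mathcal F$.

**Proof.** Suppose $f^*\in\mathcal U\setminus\mathcal F$. Every $f\in\mathcal F$ satisfies $M_f(R)<M_{f^*}(R)$ for arbitrarily large $R$, since otherwise $f^*$ would belong to $\mathcal F$. So Assumption 3 holds with $\psi=1+M_{f^*}$, and i) implies ii). Clearly ii) implies iii). By Theorem 1, iii) fails when $\mathcal F=\mathcal U$. ∎

### B. Accuracy and Broadcast Rate

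Fix the thresholds and a graph satisfying Assumption 1. Fix also a nondecreasing function $M:[0,\infty)\to(0,\infty)$ and constants $X\ge0$, $Y\ge\Delta_0$ and $Y_0>0$. Let $\Sigma$ be the set of *scenarios* consisting of:

- admissible, possibly time-varying, nonlinearities with $M_{f_j}\le M$;
- initial states with $\|x_j(0)\|_\infty\le X$;
- a leader satisfying Assumption 2 with the constants $Y$ and $Y_0$.

Let $\mathcal C$ be the set of controllers with $T^*=\infty$ throughout $\Sigma$. Let $\mathcal C_\nu\subseteq\mathcal C$ consist of those with $\nu_j\le\nu$ for every follower and every scenario.

**Theorem 4.** For every follower $i$,
$$\inf_{\mathcal C}\sup_\Sigma P_i=\Delta_0+\Delta_{i,1},\qquad \inf_{\mathcal C}\sup_\Sigma J_i=\Delta_0.\tag{19}$$
Moreover, there are constants $C$ and $\bar\nu$, depending on the fixed data, such that for all $\nu\ge\bar\nu$,
$$\Delta_0+\frac{M(0)}{16\nu}\ \le\ \inf_{\mathcal C_\nu}\sup_\Sigma J_i\ \le\ \Delta_0+\frac C\nu.\tag{20}$$
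These statements remain true if only distributed controllers are allowed.

**Proof.**

**1) Upper bounds.** Apply Theorem 2 with $\psi=1+M$. The constants $C_j$ and $C_j'$ have a common bound $\bar C$ over $\Sigma$. Letting $h\to0$ gives the upper bounds in (19). Taking $h=\bar C/\nu$ for $\nu\ge4\bar C$ gives the upper bound in (20).

**2) Test scenarios.** Fix a controller in $\mathcal C$, and write $\delta=M(0)$ and $\Delta=\Delta_{i,1}$. Take all initial states equal to zero. Take $f_{i,1}=d(t)$ with $|d|\le\delta$, and all other nonlinearities zero. Use the two leaders
$$y_0^\pm(t)=\pm\Delta_0\big(1-e^{-Y_0t/\Delta_0}\big).$$
Neither has an event after time $0$, so the followers' trajectories do not depend on which one is used. With $d=0$, the triangle inequality shows that one of them gives $J_i\ge\Delta_0$.

In these scenarios, $y_i$ affects the rest of the loop only through $\bar y_i$. Suppose two disturbances agree up to time $s$, and neither produces an event of $\bar y_i$ in $(s,t]$. Then the two records agree on $[0,t]$, and so do all states other than $y_i$. The two outputs differ by the integral of the difference of the disturbances.

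**3) Peak error.** Divide time into blocks $(lL,(l+1)L]$ with $L=\Delta/\delta$. Given $d$ up to the start of a block, consider the continuations $d=\delta$ and $d=-\delta$. If neither produced an event of $\bar y_i$ in the block, the two outputs would end $2\Delta$ apart with the same value of $\bar y_i$. This contradicts (2).

We can therefore choose $d$ so that every block contains an event. Event values lie in $\Delta\mathbb Z$, and consecutive ones differ. Hence $y_i\ge\Delta$ at arbitrarily large times, or $y_i\le-\Delta$ at arbitrarily large times. The leader of the opposite sign gives $P_i\ge\Delta_0+\Delta$.

**4) Limited broadcast rate.** Let the controller lie in $\mathcal C_\nu$, and use blocks of length $L=1/(2\nu)$. On each block, let $\phi$ be the tent function with slopes $\pm\delta$ that is nonnegative and vanishes at both ends. Its mean is $\delta L/4$.

We construct two runs, with outputs $y^+$ and $y^-$, that have the same record and the same states at all block boundaries. In each block, consider the continuations $d=\dot\phi$ and $d=-\dot\phi$.

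- If one of them produces an event of $\bar y_i$, use that continuation in both runs.
- Otherwise use $\dot\phi$ in the first run and $-\dot\phi$ in the second. Then $y^+-y^-=2\phi$ on the block.

Since $\nu_i\le\nu$, blocks of the first kind have upper density at most $\nu L=1/2$. Pair $y^+$ with the leader $y_0^-$ and $y^-$ with the leader $y_0^+$. The tracking errors $e^\pm=y^\pm-y_0^\mp$ satisfy
$$\liminf_{T\to\infty}\frac1T\int_0^T(e^+-e^-)\,dt\ \ge\ 2\Delta_0+\frac{\delta L}4=2\Delta_0+\frac{\delta}{8\nu}.$$
By the Cauchy–Schwarz inequality, the left side is at most the sum of the two RMS errors. One of them is therefore at least $\Delta_0+\delta/(16\nu)$. ∎

**Remark 4.** The error bounds of [1] and [6] grow with the followers' thresholds. Theorem 4 shows that, in the mean-square sense, this dependence is not forced by the information pattern. Only the leader's threshold creates an error floor. The followers' thresholds and the graph affect the cost of approaching it.

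**Remark 5.** The controller serves to establish these limits, and it is not economical in control effort. The excursions of layer 1 require commanded values of order at least $\Delta/h^3$. The rate $\nu_i$ counts only output events, which are the messages sent between agents. We claim no optimality for the inputs or for the event rates of the internal sensors. The analysis also uses the unit control coefficients in (1), a common $h$, and delay-free links.

**Remark 6.** The lower bound on $P_i$ and the lower bound in (20) use a time-varying disturbance, whose amplitude $M(0)$ may be any positive number. We do not claim these two bounds for purely time-invariant plants. Theorems 1–3 and the RMS limit in (19) do hold for such plants.

## VI. Illustrative Examples

Both examples are consequences of the theorems and involve no simulation.

**Example 1.** The agents simulated in [1] have
$$f_{i,1}=0.5\sin(0.1x_{i,1}),\qquad f_{i,2}=0.1\sin(x_{i,1}x_{i,2})+0.2e^{1-|x_{i,1}|^i},$$
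so one may take $\psi\equiv1$. The leader's threshold is $0.005$, and the followers' thresholds are either $0.01$ or $0.1$. From every initial state, Theorem 2 gives $J_i\le0.005+O(h)$ in both cases. The peak errors are at most $0.015+O(h)$ and $0.105+O(h)$, respectively.

**Example 2.** Consider the directed path $0\to1\to\dots\to N$ with unit weights and all thresholds equal to $\Delta$. Then $\pi_i=i$. Since $(I-W)\pi=\mathbf 1$, the smallest singular value of $I-W$ is at most $\sqrt3/N$. The bound of [6, Theorem 6] on the Euclidean norm of the error is therefore at least $N^{3/2}\Delta/\sqrt3$, which is $N\Delta/\sqrt3$ per agent in quadratic mean.

If $M_{f_i}\le1$, Theorem 2 gives $P_i\le2\Delta+O(Nh)$ for every agent. Choosing $h$ of order $1/N$ makes the error bound independent of the length of the path. This comparison concerns steady-state accuracy only: the bound of [6] also covers transients, and our broadcast rate grows with $N$.

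## VII. Conclusion

For strict-feedback networks with unit control coefficients and constant triggering thresholds, deterministic global control is possible for every proper growth class and impossible for the class of all smooth nonlinearities. Under a common growth bound that admits disturbances, the infimal peak error is the sum of the leader's and the agent's output thresholds. The infimal RMS error is the leader's threshold, and it is approached at the exact order $1/\nu$ in the broadcast rate. The corresponding limits under input constraints, link delays, or a budget on internal sensor events remain open.

## Appendix A

**Proof of Theorem 1.** Write $y=y_i$, $\Delta=\Delta_{i,1}$, $z_l=y(0)+l\Delta$ and $t_0=0$. Let $\xi=x_{i,2}$, which is $u_i$ if $n=1$. Then $\dot y=g(y)+\xi$.

The output $y$ affects the rest of the loop only through $\bar y$. This gives the following observation. Take $\xi$ from one run, and solve $\dot y=\tilde g(y)+\xi$ with another function $\tilde g$. As long as the solution produces the same signal $\bar y$, it is the closed-loop output for $\tilde g$.

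We construct smooth functions $g_l$, constants $c_l$ and times $t_l$, for $l\ge1$, such that the run with $g_l$ has the following properties.

- (a) The output is strictly increasing on $[0,t_l]$. For $j\le l$, $\ y(t_j)=z_j$ and $t_j-t_{j-1}\le T2^{-j}$.
- (b) $g_l\equiv c_l$ on $[z_{l-1},\infty)$, and $c_l+\xi\ge2$ on $[t_{l-1},t_l)$.

Start with $g_0\equiv c_0=0$. Given $g_l$, choose $\tau\in(0,T2^{-l-1}]$ such that its run exists on $[0,t_l+\tau]$ and has no event of $\bar y$ in $(t_l,t_l+\tau]$. Freeze the signal $\xi$ of this run, and set
$$c_{l+1}=c_l+\sup_{[0,t_l+\tau]}|\xi|+2+\frac{2\Delta}\tau.$$
For $l=0$, take $g_1\equiv c_1$.

For $l\ge1$, we must raise the drift at $z_l$ without changing $t_l$. Choose a smooth $\kappa:\mathbb R\to[0,1]$, not identically zero, with compact support in $(z_{l-1},z_l)$. Solve
$$\dot x=c_l-\kappa(x)+\xi,\qquad x(t_{l-1})=z_{l-1},$$
on $[t_{l-1},t_l]$, and let $Z=x(t_l)$. By (b), $\dot x\ge1$, so $Z>z_{l-1}$. Also
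$$Z=z_l-\int_{t_{l-1}}^{t_l}\kappa(x)\,dt .$$
If this integral vanished, $x$ would reach $z_l$ and hence cross the open set where $\kappa>0$, a contradiction. Thus $Z<z_l$.

Choose a smooth $\gamma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,Z]$ and $1$ on $[z_l,\infty)$. For $\lambda\in[0,1]$, put
$$g^\lambda=g_l-\lambda\kappa+(c_{l+1}-c_l)\gamma .$$
Let $Z(\lambda)$ be the value at $t_l$ of the solution of $\dot x=g^\lambda(x)+\xi$ with $x(t_{l-1})=z_{l-1}$. Each of these solutions has $\dot x\ge1$. The function $Z(\lambda)$ is continuous, with $Z(0)\ge z_l$ and $Z(1)=Z<z_l$. Choose $\lambda$ with $Z(\lambda)=z_l$, and set $g_{l+1}=g^\lambda$. Then
$$g_{l+1}=g_l\ \text{ on }(-\infty,z_{l-1}],\qquad g_{l+1}\equiv c_{l+1}\ \text{ on }[z_l,\infty).\tag{21}$$

For any $l\ge0$, now solve $\dot y=g_{l+1}(y)+\xi$ from $y(0)$. The solution is strictly increasing and passes through $z_j$ at $t_j$ for $j\le l$. After $t_l$ its speed is at least $2+2\Delta/\tau$, so it reaches $z_{l+1}$ at some time $t_{l+1}<t_l+\tau$. On $[0,t_{l+1})$ it produces the same $\bar y$ as the run with $g_l$. By the observation above it is the closed-loop output, and (a) and (b) hold for $l+1$.

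By (21), the sequence $g_l$ is eventually constant on each half-line $(-\infty,R]$. Its limit $g$ is therefore smooth. The run with $g$ agrees with the run with $g_{l+1}$ on $[0,t_l]$. Hence $y$ is increasing and $y(t_l)=z_l\to\infty$, while $t_l\le T$ for all $l$. ∎

## Appendix B

**Proof of Lemma 3.** For $k=n$, the claim follows from (1) and (5). Let $k<n$ and write $j=k+1$. On $[s,t)$, layer $j$ serves a single command, of value $v$. In any of its rounds, started at a time $s_1$, (2) and (7) give
$$|x_j-v|\le|x_j-p_j|+|p_j-v|\le5\Delta_j+|\bar x_j(s_1)-v|.$$

Suppose the round follows a round of the same command that ended without an alarm. Then $|\bar x_j(s_1)-v|<4\Delta_j$, so $|x_j-v|\le9\Delta_j$ throughout the round.

The remaining rounds are the first one and those that follow an alarm. Their indices are distinct, and by (6) each satisfies $\tau|\bar x_j(s_1)-v|\le\beta_j/K_m$. Since $\sum_m1/K_m\le1$,
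$$\int_s^t|x_j-v|\le9\Delta_j(t-s)+\beta_j .$$
Adding the bound $M_f(R)$ on the nonlinearity in (1) gives (12). ∎

## Appendix C

**Proof of Lemma 4.**

(a) During a round, $\hat y-p$ starts at zero and changes only at events. If there is no alarm, (11) keeps it below $\eta/2$ in modulus. So at the end of the round, $\hat y$ lies in the open interval $I$ of radius $\eta/2$ about the target. By (10), $I$ also meets $[\bar y-\Delta,\bar y+\Delta]$. Hence the projection of $\hat y$ lies in $I$. The two bounds follow from the table of targets and $|r^\circ-r|\le\eta$.

(b) In rounds 2–6, part (a) and (10) give $|\bar y-r|\le2\Delta+2\eta\le3\Delta$, except possibly at an alarm instant. In round 1 we have $|p-r|\le|\bar y(s)-r|+\Delta+\eta$, and therefore $|\bar y-r|\le|\bar y(s)-r|+3\Delta$. The last bound also holds in a probe, where $\bar y$ is constant. So the integral is at most $\tau|\bar y(s)-r|$, which is at most $h^2\Delta H_m$ by (9).

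(c) At the end of round 1, (10) forces $\bar y\in\{z-\Delta,z\}$. In rounds 2 and 3, part (a) gives
$$z-3\eta/2<p<z+\Delta-\eta/2 .$$
By (11), the only possible event value in these rounds is $z$. At the end of round 2, (10) excludes $\bar y=z-\Delta$, because $r^\circ\ge z+\eta$. So $\bar y=z$ from then through round 3.

In rounds 4–6,
$$z+\eta/2<p<z+\Delta+3\eta/2,$$
so the only possible event value is $z+\Delta$. At the end of round 4, (10) excludes $\bar y=z$. Since consecutive events have different values, there is at most one event in rounds 2–3 and exactly one in rounds 4–6. ∎

## Appendix D

**Proof of Lemma 5.**

(a) We sum $H_m$ over the frames and probes that meet $[t-h,t]$, using $H_m\le h2^{-m}$.

- Clean frames completed by time $t$ lie in $[t-2h,t]$ and contribute at most $2h$.
- Aborted frames have distinct indices and contribute at most $h$.
- Probes also have distinct indices and contribute at most $h$.
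- A frame still in progress contributes at most $h$.

The total is at most $5h$. By Lemma 4(b),
$$|\langle\bar y\rangle(t)|\le\max_{[0,t]}|r_i|+3\Delta+5h^2\Delta,$$
and $5h^2<1$.

(b) Eventually all frames are clean and have the same length $H=h/K_m$. Let $\sigma(t)\in[0,1)$ be the elapsed fraction of the current frame, and let $r(t)$ be that frame's sample. Let $\lfloor c\rfloor_\Lambda$ be the largest point of $\Lambda$ not exceeding $c$, and define
$$q(t)=\lfloor r(t)+\Delta\sigma(t)\rfloor_\Lambda .$$

For a constant $c$, the function $\lfloor c+\Delta\sigma(t)\rfloor_\Lambda$ is $H$-periodic with mean $c$. It is nondecreasing in $c$, and $h$ is an integer multiple of $H$. Hence $\langle q\rangle(t)$ lies between the smallest and the largest sample in use on $[t-h,t]$. Since $r_i$ is continuous,
$$\langle q\rangle(t)\in r_i([t-2h,t]).$$

In a frame starting at $s$, the signal $q$ switches from $z$ to $z+\Delta$ at time $s+(1-\theta)H$. Round 4 starts at $s+3\tau+(1-\theta)(H-6\tau)$, which is within $3\tau$ of that time. By Lemma 4(c), $\bar y=q$ outside rounds 1 and 2 and an interval of length at most $4\tau$.

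Since $|q-r|\le\Delta$, we have $|\bar y-q|\le4\Delta+(|\bar y-r|-3\Delta)_+$. Lemma 4(b) and $\tau\le h^2H$ then give, over each frame,
$$\int|\bar y-q|\le24\Delta\tau+h^2\Delta H\le25h^2\Delta H .$$
The frames that meet $[t-h,t]$ have total length at most $2h$. Hence
$$|\langle\bar y\rangle(t)-\langle q\rangle(t)|\le50h^2\Delta\le13h\Delta .\qquad∎$$
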